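\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bff}{\mathbf f}
\newcommand{\be}{\boldsymbol\epsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A discrepancy principle for kernelized spectral filters without independence}
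\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study early stopping of kernel gradient descent and other spectral filter algorithms when each covariate may depend arbitrarily on the earlier observations. In this setting the smoothed discrepancy principle analyzed by Celisse and Wahl can lose all adaptivity. We introduce a self-normalized version and prove an oracle inequality and a prediction error bound that hold for every sequential design. The bounds cover all smoothness levels of the inner case and need no emergency stop and no condition on the eigenvalues. The information gain takes the place of the effective dimension, and a lower bound for all estimators shows that this change is unavoidable. For independent or mixing covariates the same rule recovers the effective dimension, in the inner case without knowing the mixing time. The proofs combine self-normalized martingale inequalities with a change-of-norm argument for arbitrary designs.
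\end{abstract}

\section{Introduction}

\subsection{State-of-the-art}

An iterative regression algorithm has to be stopped before it fits the noise. For gradient descent in a reproducing kernel Hilbert space (RKHS), the rule of \cite{RWY} adapts to the eigenvalues of the kernel but not to the smoothness of the target. Adapting to both requires looking at the responses. The discrepancy principle does so by comparing the residuals with the noise level \cite{BM12,BHR}.

Celisse and Wahl \cite{CW} analyzed this principle for kernelized spectral filters. Their main result is a prediction error bound for a rule based on smoothed residuals. It gives optimal rates over a bounded interval of smoothness parameters. Polynomial smoothing is studied in \cite{AC}. Nguyen and M\"ucke \cite{NM} recently reached all smoothness parameters of the inner case by testing the residuals at many smoothing scales. Adaptive rates are also available from Lepskii's method \cite{BMM} and from hold-out validation \cite{CY}.

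These results concern independent observations. This excludes time series, feedback systems and adaptive experiments, where a covariate depends on earlier noise. One can then no longer condition on the design, which is the first step in \cite{CW}. For dependent data, \cite{BZ} treats spectral filters with an a priori parameter under mixing. The works \cite{BCV} and \cite{ZT} treat model selection and least squares over deterministic classes, and \cite{DG} treats pointwise bandwidth selection with martingale errors.

For arbitrary designs, ridge regression with a given parameter is controlled by self-normalized inequalities \cite{PLS,APS,AY}. It has been known since \cite{LW} that adaptivity can cost least squares a logarithm. Lattimore \cite{La} showed in continuous time that the self-normalized inequality cannot be improved in general; see also \cite{KDLMW} for linear functionals in finite dimension. We know of no earlier adaptive stopping rule for kernel methods with a guarantee under arbitrary designs.

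\subsection{Contributions}

We remove the independence assumption from the main result of \cite{CW} and determine what this costs. All upper bounds concern one stopping rule.
\begin{itemize}
\item For every sequential design, the rule satisfies an oracle inequality (Theorem~\ref{thm:oracle}) and a prediction error bound for every smoothness $r\ge1/2$ (Theorem~\ref{thm:main}, our main result). The remainder that limits adaptation in \cite{CW} is absent. Under polynomial eigenvalue decay, the optimal rates of the independent case hold with no logarithmic loss.
\item These bounds involve the information gain instead of the effective dimension. No estimator can avoid this (Theorem~\ref{thm:lower}). Under the eigenvalue condition of \cite{CW}, we obtain the order of the minimax risk over an RKHS ball for sequential designs, and the rule attains it (Corollary~\ref{cor:minimax}).
\item For independent or mixing covariates, the rule recovers the effective dimension (Theorem~\ref{thm:mix}). The mixing time does not multiply the variance term.
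\end{itemize}
Testing at all larger scales is the idea of \cite{NM}, and we do not claim full adaptivity for independent data as new. Our treatment of early and late stops follows the pattern of Lepskii's method, with the varying norms of \cite{BMM}. The new ingredients are the threshold, the passage to the prediction error without independence, and the lower bound.

\subsection{Outline}

Section~\ref{sec:setting} introduces the model and the rule. Section~\ref{sec:emp} deals with the empirical norm, Section~\ref{sec:pred} with the prediction error, and Section~\ref{sec:lower} with optimality. Proofs follow in Sections~\ref{sec:pf1}--\ref{sec:pf3}. The appendix lists the standard tools.

\section{Spectral filters and discrepancy principle}\label{sec:setting}

\subsection{Sequential regression model and reproducing kernel}

We observe $n\ge3$ pairs $(X_i,Y_i)$ with
\[
Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n,
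\]
where the $X_i$ take values in a Polish space $\mathcal X$. Let $\cF_i$ be generated by the first $i$ pairs. The conditional law $\rho_i$ of $X_i$ given $\cF_{i-1}$ is arbitrary and unknown. We set
\[
\bar\rho=\frac1n\sum_{i=1}^n\rho_i .
\]
For i.i.d.\ pairs with $X_i\sim\rho$ we have $\bar\rho=\rho$. If each $X_i$ is a function of the past, then $\bar\rho$ is the empirical measure.

\begin{assumption}
For a known $\sigma>0$, all $i$ and all $a\in\mathbb R$,
\begin{equation}
\E(e^{a\epsilon_i}\mid\cF_{i-1},X_i)\le e^{a^2\sigma^2/2}.\tag{\textbf{SubGM}}\label{SubGM}
\end{equation}
\end{assumption}

The noise may be heteroscedastic. The noise condition of \cite{CW} implies \eqref{SubGM} with $\sigma$ an absolute multiple of the sub-Gaussian norm. Our rule needs an upper bound on that norm, whereas the rule of \cite{CW} needs the exact variance.

Let $k$ be a continuous positive semidefinite kernel with RKHS $\cH$, and write $k_x=k(x,\cdot)$. We take $k$ bounded and normalize it.

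\begin{assumption}
For all $x\in\mathcal X$,
\begin{equation}
k(x,x)\le1.\tag{\textbf{BdK}}\label{BdK}
\end{equation}
\end{assumption}

Both assumptions are in force throughout. For a probability measure $\mu$, let $\|\cdot\|_\mu$ be the $L^2(\mu)$-norm and let $\Sigma(\mu)=\int k_x\otimes k_x\,d\mu(x)$. Thus $\|h\|_\mu^2=\langle h,\Sigma(\mu)h\rangle_\cH$ for $h\in\cH$. For $r\ge1/2$ (the \emph{inner case}), the source condition with respect to $\mu$ reads
\begin{equation}
f=\Sigma(\mu)^{r-1/2}h_0,\qquad\|h_0\|_\cH\le R.\tag{\textbf{SC}$(r,R)$}\label{SC}
\end{equation}
For $r=1/2$ it says $\|f\|_\cH\le R$ and does not involve $\mu$. For $0<r<1/2$ (the \emph{outer case}) it means $f=\sum_j\lambda_j^rc_j\varphi_j$ in $L^2(\mu)$ with $\sum_jc_j^2\le R^2$. Here $(\lambda_j,\varphi_j)$ are the orthonormal eigenpairs of the integral operator of $k$ on $L^2(\mu)$.

Equip $\mathbb R^n$ with $\|a\|_n^2=n^{-1}\sum_ia_i^2$. Let $S_nh=(h(X_i))_{i\le n}$ and $K_n=S_nS_n^*$. For $l\le n$ let $\Sigma_l=l^{-1}\sum_{i\le l}k_{X_i}\otimes k_{X_i}$, so that $\Sigma_n=S_n^*S_n$. The eigenvalues of $\Sigma_n$ are $\hat\lambda_1\ge\hat\lambda_2\ge\dots$. The vectors of responses, errors and values $f(X_i)$ are $\bY$, $\be$ and $\bff$. We also apply $\|\cdot\|_n$ to functions, through their values at the design points.

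\subsection{Spectral filter learning algorithms}

\begin{definition}[Regularizer]
A regularizer is a family of measurable functions $g_t:[0,1]\to[0,\infty)$, $t\ge0$, non-decreasing in $t$, such that $\lambda g_t(\lambda)\le1$ and $g_t(\lambda)\le Bt$ for some $B\ge1$. The associated estimators are $\hat f^{(t)}=g_t(\Sigma_n)S_n^*\bY$, and we put $r_t(\lambda)=1-\lambda g_t(\lambda)$.
\end{definition}

Rates of convergence require a qualification $q$:
\begin{equation}
r_t(\lambda)\le Q(1+\lambda t)^{-q}\qquad\text{for all }\lambda\text{ and }t.\tag{\textbf{QuErr}}\label{Qu}
\end{equation}
Tikhonov regularization has $q=1$. Gradient descent and spectral cut-off satisfy \eqref{Qu} for every $q$, with $Q$ depending on $q$.

\begin{definition}[Effective dimension and information gain]
We set
\[
\cN_n(t)=\sum_j\frac{t\hat\lambda_j}{1+t\hat\lambda_j},\qquad
\Gamma_n(t)=\sum_j\log(1+t\hat\lambda_j).
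\]
For a deterministic sequence $(\lambda_j)$, the same sums are denoted by $\cN(t)$ and $\Gamma(t)$.
\end{definition}

The second name is borrowed from \cite{SKKS}. We have $\cN(t)\le\Gamma(t)\le(1+\log(1+t))\cN(t)$ when $\lambda_1\le1$. If
\begin{equation}
\lambda_j\le Lj^{-\alpha}\qquad\text{for some }\alpha>1,\tag{\textbf{PolDec}}\label{Pol}
\end{equation}
then $\Gamma(t)\le\int_0^\infty\log(1+tLx^{-\alpha})\,dx=Ct^{1/\alpha}$, with no logarithm.

\subsection{Convergence rates in related works}

Consider i.i.d.\ pairs and $r\ge1/2$. Suppose that the eigenvalues of $\Sigma(\rho)$ satisfy
\begin{equation}
\sum_{j>l}\lambda_j\le E'(l\vee1)\lambda_{l+1}\qquad\text{for all }l\ge0.\tag{\textbf{EffRank}}\label{Eff}
\end{equation}
Theorem~6 of \cite{CW} bounds the expected squared $L^2(\rho)$-error of the smoothed discrepancy principle by a constant times
\begin{equation}\label{eq:CW}
\min_{t>0}\Big\{t^{-2r}+\frac{\cN(t)}n\Big\}
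+\sqrt{\frac1n\min_{t>0}\Big\{t^{-1}+\frac{\cN(t)}n\Big\}}+\frac{\log n}n .
\end{equation}
Under \eqref{Pol}, the first term gives the minimax rate $n^{-2r\alpha/(2r\alpha+1)}$ \cite{CDV,BMu}. The second term restricts this rate to $r\le1+1/(2\alpha)$. The main theorem of \cite{NM} gives the rate with high probability for all $r\ge1/2$. It concerns i.i.d.\ data and a random feature estimator, and the tuning constants of its rule may depend on $r$ and $R$.

\subsection{Early stopping under sequential designs: Motivation}

Let $L_s=K_n^{1/2}(K_n+s^{-1})^{-1/2}$ be the smoothing matrix at scale $s$. The rule studied in \cite{CW} is
\[
\tau_{SDP}=\inf\{t\ge0:\|L_T(\bY-S_n\hat f^{(t)})\|_n^2\le\sigma^2\cN_n(T)/n\}\wedge T .
\]
For a fixed design and noise variance $\sigma^2$, its threshold is the mean of $\|L_T\be\|_n^2$. A simple two-stage design already destroys this calibration.

\begin{proposition}\label{prop:fail}
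Let $k$ be the linear kernel on the unit ball of $\ell^2$, let $f=0$, and let the errors be i.i.d.\ $N(0,\sigma^2)$. Suppose that $\lambda g_t(\lambda)\ge c_g(1\wedge\lambda t)$ with $c_g>0$. There are $c,p_0>0$, depending only on $B$ and $c_g$, with the following property. If $n/T$ and $p\in[p_0,T/2]$ are integers, then there is a sequential design with $\operatorname{rank}\Sigma_n=p$ and $\hat\lambda_1\le2/T$ for which
\[
\E\|f-\hat f^{(\tau_{SDP})}\|_n^2\ge c\,\sigma^2p/n .
\]
\end{proposition}

The proof is in Section~\ref{sec:pf3}. Take $T\asymp n^{\alpha/(\alpha+1)}$, the order used in \cite{CW}, and $p=\lfloor(T/2)^{1/\alpha}\rfloor$. Then $\hat\lambda_j\le j^{-\alpha}$, yet the risk at $f=0$ is at least of order $n^{-\alpha/(\alpha+1)}$. This is the rate for $r=1/2$, so there is no adaptation at all.

A valid threshold must allow for designs that follow the noise. It can be lowered when a short initial segment already determines the final covariance. Let $m=\lceil n/\log n\rceil$. We call a scale $s\ge1$ \emph{stable} if $s\le n$ and
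\begin{equation}\label{eq:stable}
\tfrac13(\Sigma_n+s^{-1})\preceq\Sigma_m+s^{-1}\preceq3(\Sigma_n+s^{-1}).
\end{equation}
This can be checked from the kernel matrix. Define
\[
\Psi(s)=\begin{cases}
\min\{\Gamma_n(s)+4\log(2s),\ 112\,\cN_n(s)+56\log(2s)\}&\text{if $s$ is stable},\\
\Gamma_n(s)+4\log(2s)&\text{otherwise}.
\end{cases}
\]

\begin{definition}[Self-normalized discrepancy principle, SNDP]
Let $T\in\{1,2,4,\dots\}\cup\{\infty\}$ and $\cT=\{1,2,4,\dots\}\cap[1,T]$. With $\min\emptyset=\infty$, set
\[
\tau=\min\Big\{t\in\cT:\ \|L_s(\bY-S_n\hat f^{(t)})\|_n^2\le\frac{4\sigma^2\Psi(s)}n
\ \text{ for all }s\in\cT,\ s\ge t\Big\}\wedge T .
\]
\end{definition}

The left-hand side is at most $\|\bY\|_n^2$, while $\Psi(s)\to\infty$. Hence only finitely many scales matter, and $\tau$ is finite even for $T=\infty$. A finite $T$ will be needed only in the outer case. Like $\tau_{SDP}$, the rule uses the spectrum of $K_n$. We claim no computational gain, and the numerical constants are not optimized.

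\subsection{Further notation}

For $h\in\cH$ we write
\[
\|h\|_{n,t}^2=\|h\|_n^2+t^{-1}\|h\|_\cH^2=\|(\Sigma_n+t^{-1})^{1/2}h\|_\cH^2 .
\]
The symbol $\preceq$ is the order of self-adjoint operators, and $\gamma=r-1/2$. Constants $c,C$ may differ between occurrences. Their dependencies are given in each statement.

\section{SNDP and oracle inequality: Empirical norm}\label{sec:emp}

\subsection{Preliminary result}

The noise enters our upper bounds only through the following deviation inequality.

\begin{proposition}\label{prop:noise}
There are random variables $Z_s\ge0$, $s\in\cT$, such that
\[
\|L_s\be\|_n^2\le\frac{\sigma^2}n\big(\Psi(s)+Z_s\big).
\]
Moreover, $Z=\sup_sZ_s$ and $Z^*=\sup_ssZ_s$ satisfy $\PP(Z>42u)\le e^{-u}$ for all $u>0$, and $\E Z^*\le21$.
\end{proposition}

The bound on $Z^*$ makes late stops so rare that they are harmless even in $\cH$-norm. This is what replaces the emergency stop.

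\subsection{Main oracle inequality}

\begin{thm}\label{thm:oracle}
Consider any sequential design and any $T$.

(i) For every $f$ and $u>0$, with probability at least $1-e^{-u}$,
\[
\|f-\hat f^{(\tau)}\|_n^2\le C\Big(\min_{t\in\cT}\Big\{\|r_t(K_n)\bff\|_n^2+\frac{\sigma^2\Psi(t)}n\Big\}+\frac{\sigma^2u}n\Big),
\]
where $C$ depends only on $B$.

(ii) Let $f\in\cH$ and let \eqref{Qu} hold with $q\ge r\ge1/2$. Almost surely, for all $t\in\cT$ and all $h,h'\in\cH$ with $f=(\Sigma_n+t^{-1})^\gamma h+h'$,
\[
\|f-\hat f^{(\tau)}\|_{n,t}^2\le C\Big(\frac{\|h\|_\cH^2}{t^{2r}}+\frac{\|h'\|_\cH^2}t+\frac{\sigma^2(\Psi(t)+Z^*)}n\Big),
\]
where $C$ depends only on $B$ and $Q$.
\end{thm}

Both results of this section are proved in Section~\ref{sec:pf1}. Part~(i) corresponds to Theorem~2 of \cite{CW}, with $\sigma^2\Psi(t)/n$ as proxy variance. It has no term $\sqrt{\cN_n(T)}/n$ and assumes nothing about $f$. In the example of Proposition~\ref{prop:fail}, the choice $t=1$ gives the risk $O(\sigma^2/n)$. Part~(ii) holds pathwise, so $t$, $h$ and $h'$ may be random.

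\section{The prediction error}\label{sec:pred}

\subsection{Change of norm argument}

For a general design there is no deterministic operator around which $\Sigma_n$ concentrates. A one-sided comparison with $\bar\Sigma=\Sigma(\bar\rho)$ nevertheless holds.

\begin{lemma}\label{lem:norm}
For each $t\ge1$ there is a random variable $\zeta\ge0$ with $\E\zeta\le1$ such that
\[
\bar\Sigma\preceq4(\Sigma_n+\Delta),\qquad
\Delta=1\wedge\Big(\frac1t+\frac{\Gamma_n(t)+\zeta}n\Big).
\]
\end{lemma}

We use the PAC-Bayesian method, which was applied to covariance matrices of independent vectors in \cite{Ol}. Here the posterior covariance depends on the design.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $G$ be the isonormal process of Appendix~\ref{app:conc}, with law $\pi$. Put $F(x)=\sqrt{t/n}\,G(k_x)$, $\phi(y)=y^2\wedge1$ and
\[
D(G)=\sum_{i=1}^n\Big(\frac12\int\phi(F)\,d\rho_i-\phi(F(X_i))\Big).
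\]
Every $[0,1]$-valued variable $U$ satisfies $\E e^{-U}\le1-\E U/2\le e^{-\E U/2}$. Conditioning successively gives $\E e^{D(G)}\le1$ for fixed $G$. Hence $\mathcal M=\int e^D\,d\pi$ has mean at most one, and so does $\zeta=(\log\mathcal M)_+\le\mathcal M$.

Now fix the data and $h$ with $\|h\|_\cH=1$. Let $\pi'$ be the Gaussian law under which $G$ has mean $\sqrt{n/t}\,h$ and covariance $(I+t\Sigma_n)^{-1}$. It differs from $\pi$ only on the span of $h,k_{X_1},\dots,k_{X_n}$, so
\[
\operatorname{KL}(\pi'\|\pi)=\tfrac12\big(n/t+\Gamma_n(t)-\cN_n(t)\big).
\]
Under $\pi'$, the variable $F(x)$ is symmetric about $h(x)\in[-1,1]$. Therefore $\E_{\pi'}\phi(F(x))\ge h(x)^2/2$. Also $\sum_i\E_{\pi'}F(X_i)^2=n\|h\|_n^2+\cN_n(t)$. Jensen's inequality gives $\E_{\pi'}D\le\operatorname{KL}(\pi'\|\pi)+\log\mathcal M$. Using $\cN_n\le\Gamma_n$, we obtain
\[
\frac n4\|h\|_{\bar\rho}^2\le n\|h\|_n^2+\frac n{2t}+\Gamma_n(t)+\zeta .
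\]
The claim follows by homogeneity and $\bar\Sigma\preceq I$.
\end{proof}

\subsection{SNDP performance: Arbitrary designs}

\subsubsection{Main result}

\begin{thm}\label{thm:main}
Consider any sequential design. Suppose that \eqref{SC} holds almost surely with respect to $\bar\rho$ for some $r\ge1/2$, where $h_0$ may be random. Suppose that \eqref{Qu} holds with $q\ge r$. Then the rule with $T=\infty$ satisfies
\[
\E\|f-\hat f^{(\tau)}\|_{\bar\rho}^2\le
C\min_{t\ge1}\Big\{\frac{R^2}{t^{2r}}+(\sigma^2+R^2)\frac{\E\Gamma_n(t)+\log(2t)}n\Big\},
\]
where $C$ depends only on $B$, $Q$ and $r$.
\end{thm}

The proof is in Section~\ref{sec:pfmain}. Compared with \eqref{eq:CW}, the middle term has disappeared. Independence, identical distribution, constant variance, \eqref{Eff} and the emergency stop are no longer needed.

\subsubsection{Discussion and examples}

We have $\E\Gamma_n(t)\le\Gamma(t)$ if $\hat\lambda_j\le\lambda_j$ almost surely. By concavity of $\log\det$, the same holds if the $\lambda_j$ are the eigenvalues of $\E\Sigma_n$. In either case, \eqref{Pol} gives
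\[
\E\|f-\hat f^{(\tau)}\|_{\bar\rho}^2\le Cn^{-\frac{2r\alpha}{2r\alpha+1}}\qquad\text{for every }r\in[1/2,q].
\]

\begin{example}[Sobolev kernel]
Let $k(x,y)=x\wedge y$ on $[0,1]$. The squared distance from $k_x$ to the span of $k_{1/j},k_{2/j},\dots,k_1$ is at most $1/(4j)$. Hence $\sum_{l>j}\hat\lambda_l\le1/(4j)$ and $\hat\lambda_{2j}\le1/(4j^2)$ for every design. The rate $n^{-2/3}$ thus holds for every $f\in\cH$, with no condition on how the covariates are chosen.
\end{example}

\begin{example}[Forced exploration]
Suppose that $\rho_i\ge\kappa\rho$ for a fixed law $\rho$ and some $\kappa>0$. Then $\|\cdot\|_\rho^2\le\kappa^{-1}\|\cdot\|_{\bar\rho}^2$. For $r\in[1/2,1]$, \eqref{eq:LH} shows that \eqref{SC} for $\rho$ implies the same condition for $\bar\rho$, with radius $\kappa^{-\gamma}R$. Theorem~\ref{thm:main} then bounds the $L^2(\rho)$-risk under the usual deterministic source condition.
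\end{example}

\subsection{SNDP performance: Mixing designs}

\subsubsection{Main result}

\begin{assumption}
Each $X_i$ has law $\rho$, and for some integer $b\ge1$,
\begin{equation}
\max_{i\le n-b}\E\big\|\operatorname{Law}(X_{i+b}\mid X_1,\dots,X_i)-\rho\big\|_{\rm TV}\le n^{-3}.\tag{\textbf{Mix}}\label{Mix}
\end{equation}
\end{assumption}

Independent covariates have $b=1$. A stationary, geometrically $\beta$-mixing sequence has $b=O(\log n)$. The covariates may still depend on past errors, as in an autoregression. In this subsection $\Sigma=\Sigma(\rho)$, and $\cN$ is formed with its eigenvalues.

\begin{thm}\label{thm:mix}
Suppose that \eqref{Mix} holds, that \eqref{SC} holds with respect to $\rho$, and that \eqref{Qu} holds with $q\ge r$. Let $T_0=c_0n/(b\log^2n)$, where $c_0>0$ is a small absolute constant, and suppose that $T_0\ge1$. Assume one of the following:
\begin{itemize}
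\item[(i)] $r\ge1/2$, and $T$ is arbitrary, possibly infinite;
\item[(ii)] $0<r<1/2$, $f$ is bounded, and $T\le T_0$.
\end{itemize}
Then
\[
\E\|f-\hat f^{(\tau)}\|_\rho^2\le
C\min_{1\le t\le T\wedge T_0}\Big\{t^{-2r}+\frac{\cN(t)+\log(2t)}n+\frac b{nt}\Big\},
\]
where $C$ depends only on $B,Q,r,R,\sigma$ and, in case (ii), on $\|f\|_\infty$.
\end{thm}

The proof is in Section~\ref{sec:pfmix}.

\subsubsection{Discussion}

Let $b=O(\log n)$, $r>1/2$ and $T=\infty$. Then $T_0^{-2r}=O(1/n)$, and the bound becomes
\[
C\Big(\min_{t>0}\Big\{t^{-2r}+\frac{\cN(t)}n\Big\}+\frac{\log n}n\Big).
\]
This is \eqref{eq:CW} without its middle term, for every eigenvalue sequence. In the outer case, the term $n^{-1/2}$ of \cite[Theorem~3]{CW} is absent as well.

In one respect the bound is weaker than those of \cite{CW}. For $b=1$, our range of $t$ ends at order $n/\log^2n$ instead of $n/\log n$. At $r=1/2$ this turns the additive term $\log n/n$ into $\log^2n/n$. It also costs a power of $\log n$ in those outer cases where the minimum lies at the end of the range.

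For $r\in[1/2,1]$ and $t\le T_0$ we have $b/(nt)\le t^{-2r}$. Under \eqref{Pol}, the rule with $T=\infty$ therefore has risk at most of order
\[
n^{-\frac{2r\alpha}{2r\alpha+1}}+\Big(\frac{b\log^2n}n\Big)^{2r},
\]
without using $r$, $\alpha$ or $b$. The second term is necessary up to its logarithm. To see this, let $k(x,y)=xy$ on $\{0,1\}$ and $\rho(\{1\})=\omega=b/(4n)$. Let the design be constant on consecutive blocks of length $b$, with independent block values. With probability at least $1/2$ the point $1$ is never observed. The functions $\pm R\omega^{r-1/2}x$ satisfy \eqref{SC} and then produce the same data. So every estimator has risk at least $R^2\omega^{2r}/2$ at one of them.

\section{The price of sequential designs}\label{sec:lower}

We now show that $\Gamma$ cannot be replaced by $\cN$ in Theorem~\ref{thm:main}. In this section $k$ is the linear kernel on the unit ball of $\ell^2$, and the errors are i.i.d.\ $N(0,\sigma^2)$, each independent of the past and of the current covariate. We fix $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_j\lambda_j\le1$.

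\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $K\ge8$ with the following property. Let $t\le n$ and an integer $p\ge1$ satisfy $t\lambda_{2p}\ge K$ and $K\sigma^2tp\le nR^2$. Then there is a design in which each $X_i$ is a known function of the past observations, such that $\hat\lambda_j\le\lambda_j$ for all $j$ and
\[
\inf_{\tilde f}\sup_{\|f\|_\cH\le R}\E\|f-\tilde f\|_n^2\ge c\,\frac{\sigma^2}n\sum_{j=1}^p\log(t\lambda_{2j}).
\]
The infimum is over all estimators.
\end{thm}

\begin{corollary}\label{cor:minimax}
Fix $R$, $\sigma$ and a sequence with $\lambda_2>0$ that satisfies \eqref{Eff}. As $n\to\infty$,
\[
\inf_{\tilde f}\sup\E\|f-\tilde f\|_{\bar\rho}^2\asymp\min_{t\ge1}\Big\{\frac1t+\frac{\Gamma(t)}n\Big\},
\]
where the supremum is over $\|f\|_\cH\le R$ and over all sequential designs with $\hat\lambda_j\le\lambda_j$ almost surely for all $j$. This order is attained by $\hat f^{(\tau)}$ with $T=\infty$, for any regularizer with $q\ge1/2$.
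\end{corollary}

Both results are proved in Section~\ref{sec:pf3}. For a fixed design with $\hat\lambda_j\le\lambda_j$, ridge regression achieves the same expression with $\cN$ in place of $\Gamma$. The two compare as follows.
\begin{center}
\begin{tabular}{lll}
eigenvalues&fixed design&sequential design\\\hline
$\lambda_j\asymp j^{-\alpha}$&$n^{-\alpha/(\alpha+1)}$&$n^{-\alpha/(\alpha+1)}$\\
$\lambda_j\asymp e^{-j^a}$, $0<a\le1$&$(\log n)^{1/a}/n$&$(\log n)^{1+1/a}/n$\\
finite rank, at least two&$1/n$&$(\log n)/n$
\end{tabular}
\end{center}
The upper bound holds for every kernel with these eigenvalue bounds. The lower bound shows that it is sharp in the worst case over such kernels. We do not claim that it is sharp for each individual kernel.

\section{Proofs for the empirical norm}\label{sec:pf1}

\subsection{Proof of Proposition~\ref{prop:noise}}

Fix $s\in\cT$. Put $W=n(\Sigma_n+s^{-1})$ and $\xi_{l,l'}=\sum_{l<i\le l'}\epsilon_ik_{X_i}$, so that
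\[
n\|L_s\be\|_n^2=\|W^{-1/2}\xi_{0,n}\|_\cH^2 .
\]
Apply Lemma~\ref{lem:SN} with $(l,l',U)$ equal to
\[
(0,n,n/s),\qquad(0,m,m/s),\qquad\big(m,n,n(\Sigma_m+s^{-1})\big).
\]
Call the resulting variables $\zeta_1,\zeta_2,\zeta_3$, and define $Z_s=7\sum_{j=1}^3(\zeta_j-4\log(2s))_+$. The first application gives
\[
n\|L_s\be\|_n^2=\sigma^2(\Gamma_n(s)+\zeta_1)\le\sigma^2(\Gamma_n(s)+4\log(2s)+Z_s).
\]

Now suppose that $s$ is stable, and let $\Gamma_m(s)=\log\det(I+s\Sigma_m)$. By \eqref{eq:stable}, $W^{-1}\preceq(3/n)(\Sigma_m+s^{-1})^{-1}$. Hence
\[
\|W^{-1/2}\xi_{0,m}\|_\cH^2\le3\sigma^2\frac mn\big(\Gamma_m(s)+\zeta_2\big).
\]
In the third application we have $V\preceq n\Sigma_n$ and $W/3\preceq U\preceq3W$. So $U+V\preceq4W$, and the log-determinant is at most $\tr(U^{-1}V)\le3\cN_n(s)$. Therefore
\[
\|W^{-1/2}\xi_{m,n}\|_\cH^2\le4\sigma^2\big(3\cN_n(s)+\zeta_3\big).
\]

To bound $\Gamma_m(s)$, let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Sigma_m$. On $[0,5]$ we have $\log(1+x)\le3x/(1+x)$. Since $m\Sigma_m\preceq n\Sigma_n$, the indices with $s\mu_j\le5$ contribute at most
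\[
3\tr\big(\Sigma_m(\Sigma_m+s^{-1})^{-1}\big)\le9\tr\big(\Sigma_m(\Sigma_n+s^{-1})^{-1}\big)\le9\frac nm\cN_n(s).
\]
If $s\mu_j>5$, then $s\hat\lambda_j>1$ by \eqref{eq:stable} and the min-max principle. There are at most $2\cN_n(s)$ such indices, and each contributes at most $\log(1+n)\le2n/m$. Thus $(m/n)\Gamma_m(s)\le13\cN_n(s)$. The triangle inequality and $(\sqrt{3x}+\sqrt{4y})^2\le7(x+y)$ now give
\[
n\|L_s\be\|_n^2\le7\sigma^2\big(16\cN_n(s)+(\zeta_2)_++(\zeta_3)_+\big)
\le\sigma^2\big(112\,\cN_n(s)+56\log(2s)+Z_s\big).
\]
This proves the first claim.

By Markov's inequality, $\PP(\zeta_j>4\log(2s)+x)\le(2s)^{-2}e^{-x/2}$. Since $\sum_{s\in\cT}(2s)^{-2}\le1/3$, a union bound with $x=2u$ gives $\PP(Z>42u)\le e^{-u}$. Integrating over $x$ gives $\E Z^*\le\sum_{s\in\cT}42s(2s)^{-2}\le21$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Abbreviate
\[
A_t=\|r_t(K_n)\bff\|_n,\quad\nu_s=\|L_s\be\|_n,\quad v_s^2=\frac{\sigma^2\Psi(s)}n,\quad z_s^2=\frac{\sigma^2Z_s}n .
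\]
Then $A_t$ is non-increasing, $\nu_s$ is non-decreasing, $\nu_{2s}^2\le2\nu_s^2$, and $\nu_s\le v_s+z_s$. The residual at time $t$ is $r_t(K_n)\bY$. Let $e=g_\tau(\Sigma_n)S_n^*\be$. From $(\lambda+\tau^{-1})g_\tau(\lambda)\le2B$ we get
\begin{equation}\label{eq:e}
\|e\|_{n,\tau}\le2B\nu_\tau .
\end{equation}
Fix $t\in\cT$.

\paragraph{Early stops.} If $\tau<t$, then the test at time $\tau$ and scale $t$ is passed. Since $0\le r_\tau\le1$,
\begin{equation}\label{eq:early}
\|L_tr_\tau(K_n)\bff\|_n\le2v_t+\nu_t\le3v_t+z_t .
\end{equation}
Moreover, every $\lambda\in[0,1]$ satisfies
\begin{equation}\label{eq:dich}
\frac\lambda{\lambda+t^{-1}}\ge\frac1{3B}\qquad\text{or}\qquad r_t(\lambda)\ge\frac12 .
\end{equation}
The first alternative holds if $\lambda\ge1/(2Bt)$, and the second holds otherwise.

\paragraph{Late stops.} If $\tau>t$, then the test at time $\tau/2\ge t$ fails at some scale $s\ge\tau/2$. This gives $2v_s<A_{\tau/2}+v_s+z_s$, and so $\nu_s\le A_{\tau/2}+2z_s$. Consequently
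\begin{equation}\label{eq:late}
\nu_\tau^2\le2\nu_s^2\le4A_{\tau/2}^2+16z_s^2,\qquad\tau z_s^2\le2\sigma^2Z^*/n .
\end{equation}

\paragraph{Part (i).} If $\tau\ge t$, then $A_\tau\le A_t$. If $\tau<t$, splitting the spectrum according to \eqref{eq:dich} and using \eqref{eq:early} gives $A_\tau^2\le3B(3v_t+z_t)^2+4A_t^2$. For the noise we use $\nu_\tau\le\nu_t$ if $\tau\le t$, and \eqref{eq:late} otherwise. By \eqref{eq:e}, $\|f-\hat f^{(\tau)}\|_n\le A_\tau+2B\nu_\tau$. In all cases,
\begin{equation}\label{eq:path}
\|f-\hat f^{(\tau)}\|_n^2+\nu_\tau^2\le C\Big(A_t^2+\frac{\sigma^2(\Psi(t)+Z)}n\Big)\qquad\text{for all }t\in\cT .
\end{equation}
Proposition~\ref{prop:noise} gives the claim.

\paragraph{Part (ii).} We have $f-\hat f^{(\tau)}=r_\tau(\Sigma_n)f-e$. Put $a=Q(t^{-r}\|h\|_\cH+t^{-1/2}\|h'\|_\cH)$. For $t'\ge t$, \eqref{Qu} gives
\[
\sqrt{t'/t}\,(\lambda+1/t')^{1/2}r_{t'}(\lambda)\le Qt^{-1/2}(1+\lambda t')^{-\gamma}\le Qt^{-1/2}(1+\lambda t)^{-\gamma}.
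\]
Inserting the decomposition of $f$, we obtain
\begin{equation}\label{eq:bias}
(t'/t)\,\|r_{t'}(\Sigma_n)f\|_{n,t'}^2\le a^2\qquad\text{for all }t'\ge t .
\end{equation}
If $\tau\ge t$, monotonicity and \eqref{eq:bias} with $t'=t$ give $\|r_\tau(\Sigma_n)f\|_{n,t}\le a$. If $\tau<t$, note that the first alternative in \eqref{eq:dich} means $\lambda+t^{-1}\le9B^2\lambda^2/(\lambda+t^{-1})$. Hence
\[
\|r_\tau(\Sigma_n)f\|_{n,t}^2\le9B^2\|L_tr_\tau(K_n)\bff\|_n^2+4\|r_t(\Sigma_n)f\|_{n,t}^2\le9B^2(3v_t+z_t)^2+4a^2 .
\]
It remains to bound $e$. If $\tau\le t$, then $\|e\|_{n,t}\le\|e\|_{n,\tau}\le2B(v_t+z_t)$. If $\tau>t$, we use \eqref{eq:e}, \eqref{eq:late} and \eqref{eq:bias} with $t'=\tau/2$:
\[
\|e\|_{n,t}^2\le\frac\tau t\|e\|_{n,\tau}^2\le4B^2\Big(8a^2+\frac{32\sigma^2Z^*}{nt}\Big).
\]
Since $t\ge1$ and $Z_t\le Z^*$, the proof is complete. \qed

\section{Proofs for the prediction error}\label{sec:pf2}

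\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Fix $t\ge1$ and take $\Delta\in[1/t,1]$ from Lemma~\ref{lem:norm}. Let $t'$ be the largest power of two not exceeding $1/\Delta$. Then $1\le t'\le t$, $1/t'\le2\Delta$ and $\bar\Sigma\preceq4(\Sigma_n+1/t')$. In particular,
\[
\|f-\hat f^{(\tau)}\|_{\bar\rho}^2\le4\|f-\hat f^{(\tau)}\|_{n,t'}^2 .
\]
We apply Theorem~\ref{thm:oracle}(ii) at $t'$. Let $\delta=\|\bar\Sigma-\Sigma_n\|_{\rm HS}\le2$. The operator $n(\Sigma_n-\bar\Sigma)$ is a sum of $n$ martingale differences, each with second Hilbert--Schmidt moment at most one. Hence $\E\delta^2\le1/n$.

If $\gamma\le1/2$, take $h=(\Sigma_n+1/t')^{-\gamma}\bar\Sigma^\gamma h_0$ and $h'=0$. By \eqref{eq:LH}, $\|h\|_\cH\le2R$.

If $\gamma>1/2$, take
\begin{equation}\label{eq:hh}
h=(\Sigma_n+1/t')^{-\gamma}\Sigma_n^\gamma h_0,\qquad h'=(\bar\Sigma^\gamma-\Sigma_n^\gamma)h_0 .
\end{equation}
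Then $\|h\|_\cH\le R$, and \eqref{eq:pert} gives
\[
\|h'\|_\cH^2/t'\le CR^2\Delta\,\delta^{2(\gamma\wedge1)}\le CR^2(\Delta^{2r}+\delta^2).
\]
For $\gamma\ge1$ the last step uses $\Delta\le1$. For $\gamma<1$ it uses $\Delta\delta^{2\gamma}\le(\Delta\vee\delta)^{2r}$ and $2r>2$.

In both cases $\Psi(t')\le\Gamma_n(t)+4\log(2t)$, and so
\[
\|f-\hat f^{(\tau)}\|_{\bar\rho}^2\le C\Big(R^2\Delta^{2r}+R^2\delta^2+\frac{\sigma^2(\Gamma_n(t)+\log(2t)+Z^*)}n\Big).
\]
Since $(1\wedge x)^{2r}\le x$, we have $\Delta^{2r}\le C(t^{-2r}+(\Gamma_n(t)+\zeta)/n)$. Taking expectations and minimizing over $t$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}\label{sec:pfmix}

\begin{lemma}\label{lem:mix}
Suppose that \eqref{Mix} holds, that $c_0$ is small enough and that $T_0\ge1$. On an enlarged probability space there is an event $\cE$ with $\PP(\cE^c)\le2n^{-2}$ on which
\begin{equation}\label{eq:E}
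\tfrac12(\Sigma+t^{-1})\preceq\Sigma_l+t^{-1}\preceq\tfrac32(\Sigma+t^{-1})\qquad\text{for }l\in\{m,n\},\ t\le T_0 .
\end{equation}
Moreover, for each $\gamma>1/2$ and each fixed $h_0\in\cH$,
\begin{equation}\label{eq:leak}
\E\one_\cE\|(\Sigma_n^\gamma-\Sigma^\gamma)h_0\|_\cH^2\le C_\gamma\frac bn\|h_0\|_\cH^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Split the indices into residue classes modulo $b$. Consider a class with $l'$ elements. Replacing one variable at a time shows that its law is within total variation distance $l'n^{-3}$ of $\rho^{\otimes l'}$. By maximal coupling there are $X_1',\dots,X_n'$, i.i.d.\ with law $\rho$ within each class, that agree with $X_1,\dots,X_n$ with probability at least $1-n^{-2}$.

The corresponding operators $\Sigma_m'$ and $\Sigma_n'$ are convex combinations of $b$ empirical covariances. Each is based on at least $\lfloor m/b\rfloor\ge T_0\log n/(2c_0)$ independent points. By Lemma~\ref{lem:cov}, all $2b$ covariances satisfy the inequalities \eqref{eq:E} at $t=T_0$, except with probability at most $2bC_1T_0n^{-c_1/(2c_0)}\le n^{-2}$. These inequalities pass to convex combinations and to smaller $t$. Let $\cE$ be the event that they hold and that the coupling succeeds.

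By convexity and independence within classes, for fixed $h\in\cH$,
\[
\E\one_\cE\|(\Sigma_n-\Sigma)h\|_\cH^2\le\frac bn\|\Sigma^{1/2}h\|_\cH^2,\qquad
\E\one_\cE\|\Sigma_n-\Sigma\|_{\rm HS}^2\le\frac bn .
\]
For $\gamma\ge1$, the second bound and \eqref{eq:pert} give \eqref{eq:leak}. For $1/2<\gamma<1$, we use \eqref{eq:int}, Minkowski's inequality and the first bound with $h=(\Sigma+x)^{-1}h_0$. The square root of the left-hand side of \eqref{eq:leak} is then at most
\[
\sqrt{b/n}\,\|h_0\|_\cH\int_0^\infty x^{\gamma-1}\big(x^{-1/2}\wedge x^{-1}\big)\,dx ,
\]
and the integral is finite.
\end{proof}

Rounding down to a power of two, it suffices to prove the bound of Theorem~\ref{thm:mix} for each $t\in\cT$ with $t\le T_0$. On $\cE$ this scale is stable by \eqref{eq:E}. Also $\cN_n(t)\le2\tr(\Sigma_n(\Sigma+t^{-1})^{-1})$ on $\cE$. Since $\E\Sigma_n=\Sigma$,
\begin{equation}\label{eq:EPsi}
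\E\one_\cE\Psi(t)\le224\,\cN(t)+56\log(2t).
\end{equation}

\paragraph{Inner case.} On $\cE$ we have $\|\cdot\|_\rho^2\le2\|\cdot\|_{n,t}^2$, and we apply Theorem~\ref{thm:oracle}(ii) at $t$. If $\gamma\le1/2$, then \eqref{eq:LH} allows $h'=0$ and $\|h\|_\cH\le\sqrt2R$. If $\gamma>1/2$, we use \eqref{eq:hh} with $\Sigma$ and $t$ in place of $\bar\Sigma$ and $t'$, together with \eqref{eq:leak}. With \eqref{eq:EPsi} and $\E Z^*\le21$, this gives the stated bound on $\cE$.

On $\cE^c$ we apply Theorem~\ref{thm:oracle}(ii) with $t=1$, $h=0$ and $h'=f$. Since $\Psi(1)\le4$,
\[
\|f-\hat f^{(\tau)}\|_\rho^2\le\|f-\hat f^{(\tau)}\|_\cH^2\le C\big(R^2+\sigma^2(1+Z^*)/n\big).
\]
Thus $\cE^c$ contributes at most $C/n$.

\paragraph{Outer case.} For $s\in\{t,T\}$, let $f_s\in\cH$ be the part of the eigenfunction expansion of $f$ with $\lambda_j\ge1/s$. Then
\[
\E\|f-f_s\|_n^2=\|f-f_s\|_\rho^2\le R^2s^{-2r},\qquad
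\|(\Sigma+s^{-1})^{1/2-r}f_s\|_\cH\le\sqrt2R .
\]
In particular $\|f_T\|_\cH^2\le2R^2T^{1-2r}$. On $\cE$, \eqref{eq:LH} gives $\|(\Sigma_n+t^{-1})^{1/2-r}f_t\|_\cH\le2R$. By \eqref{Qu}, it follows that $A_t\le\|f-f_t\|_n+2QRt^{-r}$. Now \eqref{eq:path} and \eqref{eq:EPsi} yield
\begin{equation}\label{eq:outer}
\E\one_\cE\big(\|f-\hat f^{(\tau)}\|_n^2+\nu_\tau^2\big)\le C\Big(t^{-2r}+\frac{\cN(t)+\log(2t)}n\Big).
\end{equation}
Next, write $\hat f^{(\tau)}-f_T=-r_\tau(\Sigma_n)f_T+g_\tau(\Sigma_n)S_n^*(\bff-S_nf_T)+e$. Using $\tau\le T$, $\lambda g_\tau(\lambda)^2\le BT$ and \eqref{eq:e}, we get
\[
T^{-1/2}\|\hat f^{(\tau)}-f_T\|_\cH\le\sqrt2RT^{-r}+\sqrt B\,\|f-f_T\|_n+2B\nu_\tau .
\]
Since $T\le T_0$, on $\cE$ we have
\begin{align*}
\|f-\hat f^{(\tau)}\|_\rho^2&\le2\|f-f_T\|_\rho^2+4\|\hat f^{(\tau)}-f_T\|_{n,T}^2\\
&\le C\big(T^{-2r}+\|f-f_T\|_n^2+\|f-\hat f^{(\tau)}\|_n^2+\nu_\tau^2\big).
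\end{align*}
Together with \eqref{eq:outer} and $t\le T$, this gives the stated bound on $\cE$.

On $\cE^c$, \eqref{eq:e} and \eqref{eq:path} with $t=1$ give $\|\hat f^{(\tau)}\|_\cH^2\le CT(\|f\|_\infty^2+\sigma^2(1+Z)/n)$. We have $T\le n$, $\E Z^2\le C$ and $\PP(\cE^c)\le2n^{-2}$. By the Cauchy--Schwarz inequality, $\cE^c$ contributes at most $C/n$. \qed

\section{Proofs of the lower bounds}\label{sec:pf3}

\subsection{Proof of Proposition~\ref{prop:fail}}

We may take $\sigma=1$. For each $j\le p$, sample the $j$th unit vector $n/T$ times. Let $\eta_j\sim N(0,1)$ be the standardized sum of these responses. If $|\eta_j|<1$, sample the same vector $n/T$ more times, with standardized sum $\eta_j'$. All remaining covariates are zero.

The nonzero eigenvalues of $K_n$ are $1/T$ or $2/T$. Put $(w_j,y_j)=(1/2,\eta_j)$ if $|\eta_j|\ge1$, and $(w_j,y_j)=(2/3,(\eta_j+\eta_j')/\sqrt2)$ otherwise. Then $\cN_n(T)=\sum_jw_j$ and, for $t\le T/(2B)$,
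\[
n\|L_Tr_t(K_n)\bY\|_n^2\ge(1-2Bt/T)^2\sum_jw_jy_j^2 .
\]
The pairs $(w_j,y_j)$ are i.i.d., and
\[
\E w_j(y_j^2-1)=\big(\tfrac12-\tfrac13\big)\E(\eta_j^2-1)_+>0 .
\]
By the law of large numbers, for $p\ge p_0$ we have $\sum_jw_jy_j^2\ge(1+c)\sum_jw_j$ with probability at least $1/2$. On this event $\tau_{SDP}\ge c'T$ for some $c'\in(0,1)$ depending only on $B$. Hence $n\|\hat f^{(\tau_{SDP})}\|_n^2\ge(c_gc')^2\sum_jy_j^2\ge(c_gc')^2p/2$. \qed

\subsection{A two-dimensional construction}

We choose each covariate orthogonal to the current ridge estimate. The idea of steering the covariates so as to make the self-normalized bound tight comes from \cite{La}. Here we use that such a design also makes a Gaussian signal almost indistinguishable from no signal. This gives a bound for all estimators.

\begin{lemma}\label{lem:block}
There is an absolute constant $K_0$ with the following property. Let $N\in\mathbb N$ and $a\in(0,1]$ satisfy $\Lambda=Na\ge K_0$. Let $\theta\in\mathbb R^2$ have law $\frac12\delta_0+\frac12N(0,I_2)$. Let $y_i=\langle x_i,\theta\rangle+\varepsilon_i$, $i\le N$, with independent standard normal $\varepsilon_i$. One can choose $x_i$ as a function of $y_1,\dots,y_{i-1}$, with $\|x_i\|^2\le a$, so that every possibly randomized estimator $(\tilde m_i)_{i\le N}$ satisfies
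\[
\PP\Big(\sum_{i\le N}(\tilde m_i-\langle x_i,\theta\rangle)^2\ge\frac{\log\Lambda}{16}\Big)\ge\frac14 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $\|x\|_W^2=x^\top Wx$, and put
\[
W_i=I_2+\sum_{l\le i}x_lx_l^\top,\qquad\mu_i=W_i^{-1}\sum_{l\le i}y_lx_l,\qquad h_i=\|x_i\|_{W_{i-1}^{-1}}^2 .
\]
Take $x_i$ orthogonal to $\mu_{i-1}$, with the largest length for which $\|x_i\|^2\le a$ and $h_i\le N^{-1/2}$.

\emph{The information gain is large.} At each step one of the two constraints is an equality. If this is the second one for at least $N/2$ steps, then $\sum_ih_i\ge\sqrt N/2\ge\sqrt\Lambda/2$. Otherwise $\sum_i\|x_i\|^2\ge\Lambda/2$, and
\[
\sum_ih_i\ge\sum_i\log(1+h_i)=\log\det W_N\ge\log(1+\Lambda/2).
\]
In both cases $\sum_ih_i\ge\frac12\log\Lambda$.

\emph{The two components are close.} Let $\PP_0$ and $\PP_1$ correspond to $\theta=0$ and $\theta\sim N(0,I_2)$. Under $\PP_1$, the law of $\theta$ given $y_1,\dots,y_i$ is $N(\mu_i,W_i^{-1})$. Since $x_i\perp\mu_{i-1}$, the law of $y_i$ given the past is $N(0,1+h_i)$. Under $\PP_0$ it is $N(0,1)$. The Kullback--Leibler divergence between the laws of the data is therefore
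\[
\frac12\sum_i\E_1\big(h_i-\log(1+h_i)\big)\le\frac14\sum_i\E_1h_i^2\le\frac14 .
\]
By Pinsker's inequality, their total variation distance is below $0.36$.

\emph{The signal is large under $\PP_1$.} Orthogonality gives $W_i\mu_{i-1}=W_{i-1}\mu_{i-1}$, and hence $\mu_i=\mu_{i-1}+y_iW_i^{-1}x_i$. It follows that
\[
\|\mu_i\|_{W_i}^2=\|\mu_{i-1}\|_{W_{i-1}}^2+\frac{h_iy_i^2}{1+h_i}.
\]
Under $\PP_1$, the difference $\|\mu_N\|_{W_N}^2-\sum_ih_i$ is thus a sum of martingale differences, with variance $2\E_1\sum_ih_i^2\le2$. It is below $-10$ with probability at most $0.02$. The variables $\|\theta-\mu_N\|_{W_N}^2$ and $\|\theta\|^2$ are $\chi_2^2$-distributed, and each exceeds $9$ with probability $e^{-4.5}$. So, with $\PP_1$-probability at least $0.95$,
\[
\Big(\sum_i\langle x_i,\theta\rangle^2\Big)^{1/2}\ge\|\theta\|_{W_N}-\|\theta\|
\ge\sqrt{\tfrac12\log\Lambda-10}-6\ge\tfrac12\sqrt{\log\Lambda},
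\]
provided $K_0$ is large enough.

\emph{Conclusion.} Let $\mathcal A=\{\sum_i\tilde m_i^2\ge(\log\Lambda)/16\}$. Under $\PP_0$, the loss is at least $(\log\Lambda)/16$ on $\mathcal A$. Under $\PP_1$, the same holds on $\mathcal A^c$ whenever the last display is valid. The probability in the lemma is therefore at least
\[
\tfrac12\big(\PP_0(\mathcal A)+\PP_1(\mathcal A^c)-0.05\big)\ge\tfrac12(1-0.36-0.05)\ge\tfrac14 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $K=\max(2K_0,8)$ and $a=t/n$. For $j\le p$ put $N_j=\lfloor n\lambda_{2j}\rfloor$ and $\Lambda_j=N_ja$. Then $\sum_jN_j\le n$ and
\[
\Lambda_j\ge t\lambda_{2j}/2\ge\max\big(K_0,\sqrt{t\lambda_{2j}}\big).
\]
Draw independent $\theta_1,\dots,\theta_p$ from the prior of Lemma~\ref{lem:block}. Let $f\in\ell^2$ equal $\sigma\sqrt a\,\theta_j$ on the coordinates $\{2j-1,2j\}$, and zero beyond coordinate $2p$.

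For each $j$, spend $N_j$ observations in the $j$th coordinate plane. Use the covariates $X_i=x_i/\sqrt a$, where $x_i$ is computed as in the lemma from the rescaled responses $Y_l/\sigma$ of that block. All remaining covariates are zero. Then $\|X_i\|\le1$, and $f(X_i)=\sigma\langle x_i,\theta_j\rangle$ in block $j$. The operator $\Sigma_n$ is block diagonal, and its $j$th block has trace at most $\lambda_{2j}$. Thus $\Sigma_n\preceq\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, which gives $\hat\lambda_j\le\lambda_j$.

The blocks are independent. For block $j$, the other blocks therefore only act as randomization. Given an estimator, let $\mathcal B_j$ be the event of Lemma~\ref{lem:block} in block $j$, with $\tilde m_i=\tilde f(X_i)/\sigma$. Then $\PP(\mathcal B_j)\ge1/4$. Also $\E\|f\|_\cH^2=\sigma^2tp/n\le R^2/8$, so $\PP(\|f\|_\cH>R)\le1/8$. The maximal risk over the ball is at least
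\[
\E\big[\|f-\tilde f\|_n^2\one\{\|f\|_\cH\le R\}\big]
\ge\frac{\sigma^2}n\sum_{j\le p}\frac{\log\Lambda_j}{16}\Big(\PP(\mathcal B_j)-\frac18\Big)
\ge\frac{\sigma^2}{256\,n}\sum_{j\le p}\log(t\lambda_{2j}).
\]
This is the claim. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Constants may depend on $R$, $\sigma$ and the sequence. The upper bound is Theorem~\ref{thm:main} with $r=1/2$, because $\log(2t)\le C\Gamma(t)$ for $t\ge1$.

For the lower bound, note that $\|\cdot\|_{\bar\rho}=\|\cdot\|_n$ for the design of Theorem~\ref{thm:lower}. Let $p(s)=\#\{j:s\lambda_{2j}\ge K\}$. Let $t$ be the largest power of two with $t\le n$ and $K\sigma^2tp(t)\le nR^2$. Then $t\to\infty$ with $n$, so $p=p(t)\ge1$ for large $n$. Since $t\lambda_{2p+2}<K$, \eqref{Eff} gives
\[
t\sum_{j>2p+1}\lambda_j\le3E'Kp .
\]
This implies $p(2t)\le(1+6E')p$, and the maximality of $t$ yields $1/t\le Cp/n$. It also implies
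\[
\Gamma(t)\le\log(1+t)+2\sum_{j\le p}\log(1+t\lambda_{2j})+3E'Kp\le C\sum_{j\le p}\log(t\lambda_{2j}).
\]
Hence $t^{-1}+\Gamma(t)/n\le Cn^{-1}\sum_{j\le p}\log(t\lambda_{2j})$, and Theorem~\ref{thm:lower} completes the proof. \qed

\appendix

\section{Operator bounds}

Let $U,V$ be bounded positive operators. The following facts are standard; see \cite[Chapters V, VII and X]{Bh} for the matrix case, whose proofs carry over. The L\"owner--Heinz inequality states that, for $0\le\gamma\le1/2$,
\begin{equation}\label{eq:LH}
U\preceq cV\quad\Longrightarrow\quad U^{2\gamma}\preceq c^{2\gamma}V^{2\gamma}.
\end{equation}
In that case $U^\gamma=V^\gamma J$ for some $J$ with $\|J\|_{\rm op}\le c^\gamma$. If $U,V\preceq I$, then
\begin{equation}\label{eq:pert}
\|U^\gamma-V^\gamma\|_{\rm op}\le(1\vee\gamma)\|U-V\|_{\rm HS}^{\gamma\wedge1},\qquad\gamma>0 .
\end{equation}
For $0<\gamma<1$,
\begin{equation}\label{eq:int}
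U^\gamma-V^\gamma=\frac{\sin\pi\gamma}\pi\int_0^\infty x^\gamma(U+x)^{-1}(U-V)(V+x)^{-1}\,dx .
\end{equation}

\section{Concentration inequalities}\label{app:conc}

Let $(e_j)$ be an orthonormal basis of $\cH$, and let $(G_j)$ be i.i.d.\ standard normal variables independent of the data. The isonormal process is $G(h)=\sum_jG_j\langle h,e_j\rangle_\cH$, set to zero where the series diverges. It is jointly measurable in $(G_j)$ and $h$.

The next lemma is the method of mixtures \cite{PLS,APS,AY}. We recall its short proof.

\begin{lemma}\label{lem:SN}
Let $0\le l\le l'\le n$, and let $U$ be a positive, boundedly invertible, $\cF_l$-measurable operator. Put $\xi=\sum_{l<i\le l'}\epsilon_ik_{X_i}$ and $V=\sum_{l<i\le l'}k_{X_i}\otimes k_{X_i}$. Then $\E e^{\zeta/2}\le1$, where
\[
\zeta=\sigma^{-2}\|(U+V)^{-1/2}\xi\|_\cH^2-\log\det(I+U^{-1/2}VU^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $a_i=\sigma^{-1}G(U^{-1/2}k_{X_i})$. For fixed $G$, \eqref{SubGM} shows that $\exp\big(\sum_{l<i\le l'}(a_i\epsilon_i-\sigma^2a_i^2/2)\big)$ has mean at most one. For fixed data, its mean over $G$ is a finite-dimensional Gaussian integral equal to $e^{\zeta/2}$. Apply Fubini's theorem.
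\end{proof}

\begin{lemma}[{\cite[Lemma~8]{CW}}]\label{lem:cov}
Let $X_1,\dots,X_l$ be i.i.d.\ with law $\rho$, and let $\Sigma=\Sigma(\rho)$. Under \eqref{BdK}, there are absolute constants $c_1,c_2,C_1>0$ such that, for $0<t\le c_2l$,
\[
\PP\Big(\|(\Sigma+t^{-1})^{-1/2}(\Sigma_l-\Sigma)(\Sigma+t^{-1})^{-1/2}\|_{\rm op}>\tfrac12\Big)\le C_1te^{-c_1l/t}.
\]
\end{lemma}

\begin{thebibliography}{99}\small
\bibitem{AY} Y. Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{AC} Y. Averyanov and A. Celisse. Early stopping and polynomial smoothing in regression with reproducing kernels. arXiv:2007.06827.
\bibitem{BCV} Y. Baraud, F. Comte and G. Viennet. Adaptive estimation in autoregression or $\beta$-mixing regression via model selection. \emph{Ann. Statist.} 29, 2001.
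\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BHR} G. Blanchard, M. Hoffmann and M. Rei\ss. Optimal adaptation for early stopping in statistical inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 6, 2018.
\bibitem{BM12} G. Blanchard and P. Math\'e. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. \emph{Inverse Problems} 28, 2012.
\bibitem{BMM} G. Blanchard, P. Math\'e and N. M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764.
\bibitem{BMu} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.
\bibitem{BZ} G. Blanchard and O. Zadorozhnyi. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. \emph{Bernoulli} 25, 2019.
\bibitem{CDV} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
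\bibitem{CY} A. Caponnetto and Y. Yao. Cross-validation based adaptation for regularization operators in learning theory. \emph{Anal. Appl.} 8, 2010.
\bibitem{CW} A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. \emph{J. Mach. Learn. Res.} 22, 2021. Statements are numbered as in arXiv:2004.08436.
\bibitem{PLS} V. H. de la Pe\~na, T. L. Lai and Q.-M. Shao. \emph{Self-Normalized Processes}. Springer, 2009.
\bibitem{DG} S. Delattre and S. Ga\"iffas. Nonparametric regression with martingale increment errors. \emph{Stochastic Process. Appl.} 121, 2011.
\bibitem{KDLMW} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\bibitem{LW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 1982.
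\bibitem{La} T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
\bibitem{NM} M. Nguyen and N. M\"ucke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.
\bibitem{Ol} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{SKKS} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{ZT} I. Ziemann and S. Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
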